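\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\law}{\mathcal L}
\newcommand{\lawhat}{\widehat{\mathcal L}}
\newcommand{\mh}{\widehat m}
\newcommand{\mc}{\check m}
\newcommand{\Pb}{\overline\Phi}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\convp}{\overset p\to}

\begin{document}

\title{Finite-sample doubly robust variable selection\\ with arbitrary learners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tower projected covariance measure (tPCM) of Chakraborty, Zhang and Katsevich tests $p$ variables using one regression and one fitted predictor distribution. Its Type-I error guarantee is asymptotic, concerns one variable at a fixed level, and requires six assumptions. These include chi-square accuracy of the fitted distribution and a Lyapunov condition on the fitted regression. We introduce guarded tPCM, whose computational cost has the same order. If the noise has bounded conditional kurtosis, then for every sample size, learner and number of resamples, its Type-I error at level $\alpha$ is at most $\Phi(\Phi^{-1}(\alpha)+\delta)$, up to a term exponentially small in a tuning parameter. Here $\delta$ is $\sqrt n$ times a product of the two estimation errors, and the distributional error may be measured in Hellinger distance. This gives family-wise error control with growing $p$. No test with oracle power has a smaller worst-case error, and tPCM itself does not obey the bound. The guarantee also permits sequential refitting, which under increasing concave learning curves is asymptotically more powerful than a single split at any block boundary.
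\end{abstract}

\section{Introduction}

\subsection{The variable selection problem}

We observe independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$ and want to know which predictors are informative about the response. For each $j$, the null hypothesis is
\[
H_{0j}:\quad Y\perp\!\!\!\perp X_j\mid X_{-j}.
\]
When $p$ is large, refitting a machine learning model for each $j$ is too expensive. Chakraborty, Zhang and Katsevich \cite{CZK}, henceforth CZK, avoid this with tower PCM (tPCM). They fit $\E[Y\mid X]$ and the law of $X$ once, and integrate the first fit against the second to estimate every $\E[Y\mid X_{-j}]$. Their main theorem states that the resulting test is doubly robust. This paper strengthens that guarantee.

\subsection{Desirable properties of a Type-I error guarantee}

We want to retain double robustness and oracle power, and to add three properties.

\paragraph{Accuracy at small levels.} Bonferroni's method uses level $\alpha/p$. An additive error of $o(1)$ says nothing at this level when $p$ grows.

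\paragraph{Arbitrary learners.} Under $H_{0j}$, any dependence of the fitted regression on $X_j$ is estimation noise. A tree, for instance, may use $X_j$ in one small leaf. Tail conditions on this dependence are hard to justify.

\paragraph{Tolerance of support errors.} Chi-square divergence is infinite as soon as the fitted distribution puts mass outside the true support. Small errors of this kind should be allowed.

\subsection{An overview of existing approaches}

Table~\ref{tab} compares the closest guarantees. Appendix~\ref{sec:related} discusses further work.

\begin{table}[h]
\centering
\begin{tabular}{l|cc|c|c}
 & CRT \cite{Berrett} & Betting \cite{RMAG} & tPCM \cite{CZK} & This paper\\ \hline
Product of two errors & & \checkmark & \checkmark & \checkmark\\
Oracle power & & & \checkmark & \checkmark\\
Accuracy at small levels & & \checkmark & & \checkmark\\
Arbitrary unbounded learners & \checkmark & & & \checkmark\\
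Tolerance of support errors & \checkmark & \checkmark & & \checkmark
\end{tabular}
\caption{Properties established in the cited works for an estimated predictor law.}
\label{tab}
\end{table}

\paragraph{Model-X methods.} The conditional randomization test (CRT) \cite{Candes} is exact if the law of $X$ is known. Otherwise its excess error is at most a total variation distance between $n$-fold laws \cite{Berrett}. That bound does not benefit from an accurate regression. The finite-sample result closest to ours is due to Reyero-Lobo, Meziu, Arias and Gr\"unwald \cite[Theorem 4.2]{RMAG}. They bound the error inflation of a betting test by a factor depending on products of two errors. Their test uses a bounded loss and rejects when an e-process reaches $1/\alpha$.

\paragraph{Doubly robust methods.} The generalized and projected covariance measures \cite{SP,PCM} compare a normalized sum of residual products with a normal quantile, as does tPCM. Their guarantees are asymptotic and assume moment conditions on those products. CZK also assume chi-square accuracy of the fitted conditional laws, and conjecture that this can be weakened.

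\subsection{Our contributions}

Guarded tPCM computes its two residuals from separate batches of $B$ resamples, and subtracts a multiple of the largest possible summand from their sum of products. It can also refit the models as successive blocks of data are used.

\textit{Our main result is a finite-sample Type-I error bound in which the learners enter only through one product of errors (Theorem~\ref{thm:main}).} The Lyapunov condition, the two consistency conditions and the uniform divergence bound of CZK are all absent. Their bound on the noise variance is replaced by a bound on its kurtosis. Hellinger distance can take the place of chi-square divergence. This is possible because $B$ is finite: the Monte Carlo noise enters the denominator and protects the test. Family-wise error and false discovery rate control follow (Corollary~\ref{cor:fwer}).

Under regularity conditions the modifications cost no asymptotic power (Theorem~\ref{thm:oracle}). That theorem also covers unmodified tPCM, under assumptions weaker than those of CZK. With refitting, the test is more powerful than a single split under a natural condition on the learning curve (Corollary~\ref{cor:power}).

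Finally, the changes are needed and the bound is sharp. The size of tPCM can tend to one with Monte Carlo integration, without the Lyapunov condition, or with Hellinger distance in place of chi-square divergence (Proposition~\ref{prop:fail}). No test with oracle power improves on our bound (Proposition~\ref{prop:lower}).

\subsection{Paper outline}

Section~\ref{sec:background} recalls tPCM. Section~\ref{sec:method} gives the new test and the main theorem. Section~\ref{sec:power} treats power, Section~\ref{sec:sharp} treats sharpness, and Section~\ref{sec:discussion} lists limitations. All proofs are in Appendix~\ref{sec:proofs}.

\section{Background: The tPCM test}\label{sec:background}

Fix $j$ and write $Z=X_{-j}$, $m_j(Z)=\E[Y\mid Z]$ and $\eps=Y-m_j(Z)$. Training data, with $\sigma$-algebra $\F$, yield an estimate $\mh$ of $\E[Y\mid X]$ and an estimate $\lawhat$ of the law of $X$. Let $P_z$ and $Q_z$ be the true and fitted laws of $X_j$ given $Z=z$. Put $Pf(z)=\int f(x,z)\,P_z(dx)$, and define $Qf$ likewise. We use the divergences
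\[
\chi^2(z)=\int\Big(\frac{dQ_z}{dP_z}-1\Big)^2dP_z,\qquad H^2(z)=\int\big(\sqrt{dP_z}-\sqrt{dQ_z}\big)^2,
\]
with $\chi^2(z)=\infty$ unless $Q_z\ll P_z$. Write $\Phi$ for the standard normal distribution function and $\Pb=1-\Phi$.

On $n$ test observations, tPCM compares the $t$-statistic of the products
\[
\{Y_i-Q\mh(Z_i)\}\{\mh(X_i)-Q\mh(Z_i)\}
\]
with $\Phi^{-1}(1-\alpha)$. Its oracle counterpart is
\[
T^{\rm or}=\frac1{\sqrt n\,\sigma}\sum_{i=1}^n\eps_i\xi_i,\qquad \xi=\mh(X)-P\mh(Z),\qquad \sigma^2=\E[\eps^2\xi^2\mid\F],
\]
where $0<\sigma<\infty$ is assumed whenever $\sigma$ appears.

Let $\E_i=\E[\,\cdot\mid Z_i,\F]$, $g(x,z)=\mh(x,z)-m_j(z)$ and $G=P(g^2)$. Theorem 1 of CZK says that under $H_{0j}$, tPCM is asymptotically equivalent to the oracle test and has asymptotic size $\alpha$, provided that:
\begin{enumerate}
\item[(A1)] $\max_i\E_i\eps_i^2\le c_1$ with probability tending to one;
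\item[(A2)] $\max_i\chi^2(Z_i)\le c_2$ with probability tending to one;
\item[(A3)] $E_{\law}^2:=(n\sigma^2)^{-1}\sum_i\chi^2(Z_i)\,\E_i\xi_i^2\convp0$;
\item[(A4)] $(n\sigma^2)^{-1}\sum_iG(Z_i)\,\E_i\xi_i^2\convp0$;
\item[(A5)] $E_{\law}^2\cdot n^{-1}\sum_iG(Z_i)=o_p(n^{-1})$;
\item[(A6)] $\E[|\eps\xi|^{2+\gamma}\mid\F]=o_p(n^{\gamma/2}\sigma^{2+\gamma})$ for some $\gamma>0$.
\end{enumerate}
We give (A5) in the normalization used in their proof. The theorem treats $Q\mh$ as exact. For continuous $X_j$, their algorithm substitutes one Monte Carlo average for it in both factors.

\section{Guarded tower PCM}\label{sec:method}

\subsection{The algorithm and its cost}

Divide the data into blocks $D_0,\dots,D_K$ of size $n$. The case $K=1$ is the usual single split. Choose positive integers $B$ and $k$.

\medskip\noindent\textbf{Algorithm 1 (guarded tPCM).} For each stage $t=1,\dots,K$:
\begin{enumerate}
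\item Fit $\mh$ and $\lawhat$ on $D_0\cup\dots\cup D_{t-1}$. Then carry out steps 2--4 for each $j$.
\item For each $i\in D_t$, draw $X_i^1,\dots,X_i^{2B}$ independently from $Q_{Z_i}$. Set $f_{i0}=\mh(X_i)$, $f_{ib}=\mh(X_i^b,Z_i)$, and
\[
\bar f_i=\frac1B\sum_{b=1}^Bf_{ib},\qquad \mc_i=\frac1B\sum_{b=B+1}^{2B}f_{ib}.
\]
\item Compute
\[
R_i=(Y_i-\mc_i)(f_{i0}-\bar f_i),\qquad M_i=|Y_i-\mc_i|\Big(\max_{0\le b\le B}f_{ib}-\min_{0\le b\le B}f_{ib}\Big).
\]
\item Set
\begin{equation}\label{eq:T}
T_{jt}=\frac{\sum_iR_i-k\max_iM_i}{(\sum_iR_i^2)^{1/2}},
\end{equation}
with $T_{jt}=-\infty$ if the denominator vanishes.
\end{enumerate}
Return $p_j=\Pb(T_j)$, where $T_j=K^{-1/2}\sum_{t=1}^KT_{jt}$.

\medskip
We call $k\max_iM_i$ the \emph{guard}. It uses no prior bound on $Y$ or $\mh$. The algorithm needs $2K$ fits and $2KBp$ resampled columns. For fixed $K$ and $B$ these counts are $O(1)$ and $O(p)$, as for tPCM.

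\subsection{Type-I error control}

Our one assumption concerns the data and does not involve the learners.

\paragraph{Null and noise condition:} There are a positive function $v$ and a number $\kappa\ge1$ with
\begin{equation}\label{eq:N}
\E[\eps\mid X]=0,\qquad \E[\eps^2\mid X]\ge v(Z),\qquad \E[\eps^4\mid X]\le\kappa\,v(Z)^2.
\end{equation}
Under $H_{0j}$ we can take $v(Z)=\mathrm{Var}(Y\mid Z)$, and $\kappa$ is then a bound on the conditional kurtosis. Gaussian noise with any variance function has $\kappa=3$. Condition \eqref{eq:N} also covers laws in which $X_j$ affects the noise but not the mean.

\paragraph{Product error:} Let $\F_{t-1}$ contain all data and randomness used before stage $t$, together with the fits for stage $t$. For those fits, define
\[
r(z)=\min\Big\{1,\frac{\E[\,|\mc_i-m_j(z)|\mid Z_i=z,\F_{t-1}]}{\sqrt{v(z)}}\Big\},\qquad
d(z)=\min\Big\{\frac{\chi^2(z)}{1+\chi^2(z)},\,4BH^2(z)\Big\},
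\]
where $\infty/\infty=1$. These measure the errors of the regression and of the fitted law. Put
\[
\delta_{jt}=\sqrt{n\,\E[r(Z)^2d(Z)\mid\F_{t-1}]},\qquad \delta_j=K^{-1/2}\sum_{t=1}^K\delta_{jt}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $n,p,K,B,k$ and all learners. If \eqref{eq:N} holds for variable $j$, then for every $\alpha\in(0,1)$ and every $0\le\delta\le\sqrt{k/(4K)}$,
\begin{equation}\label{eq:main}
\P(p_j\le\alpha\ \text{and}\ \delta_j\le\delta)\le\Phi\big(\Phi^{-1}(\alpha)+\delta\big)+CKe^{-k/(C\kappa)}.
\end{equation}
\end{theorem}

The remainder does not depend on $n$ or on the fits. Neither fit has to be consistent if the other is accurate enough, and which one is accurate may vary with $z$. The next corollary bounds $\delta_{jt}$ using the ordinary prediction error of $\mh$ under the true law.

\begin{corollary}\label{cor:errors}
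Assume \eqref{eq:N}, fix a stage, and let $\|g\|^2=\E[G(Z)\mid\F_{t-1}]$.
\begin{enumerate}
\item[(a)] If $\chi^2(Z)<\infty$ almost surely, then $\delta_{jt}^2\le n\,\E[\chi^2(Z)G(Z)/v(Z)\mid\F_{t-1}]$.
\item[(b)] If $|g|\le\Gamma$, $v\ge v_0>0$ and $H\le h$ everywhere, then
\[
\delta_{jt}\le4\sqrt{nB/v_0}\;h\,(\|g\|+\Gamma h^2).
\]
\item[(c)] If $B$ is odd and $\mc_i$ is instead the median of its batch, Theorem~\ref{thm:main} still holds. Under the conditions of (b),
\[
\delta_{jt}\le2\sqrt{nB/v_0}\;h\,\{8\|g\|+\Gamma(4h)^B\}.
\]
\end{enumerate}
\end{corollary}

In (c), suppose that $\Gamma$ and $v_0$ are fixed and $h=O(n^{-a})$ for some $a>0$. For any fixed odd $B>1/(2a)$, the Hellinger product condition $h\|g\|=o_p(n^{-1/2})$ then gives $\delta_{jt}\convp0$.

\begin{example}
Let $X_j=\mu(Z)+U$, where $U$ is independent of $Z$ with density $\cos^2(\pi u/2)$ on $[-1,1]$. Let $Q_z$ use an estimate $\widehat\mu$. Then $\chi^2(z)=\infty$ wherever $\widehat\mu(z)\ne\mu(z)$, so (A2) fails however small the error is. The derivative of the square root of the density has $L^2$ norm $\pi/2$. Hence Corollary~\ref{cor:errors}(b,c) can be used with $h=(\pi/2)\|\widehat\mu-\mu\|_\infty$.
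\end{example}

\begin{remark}\label{rem:variants}
The proof allows two further variants. First, $f_{i0},\dots,f_{iB}$ may be computed from any function chosen using earlier blocks. For example, one can use $x_j$ when $\mh$ ignores that variable. Second, independent $N(0,\varsigma^2)$ noise may be added to the $j$th argument in each of these $B+1$ evaluations. Theorem~\ref{thm:main} then holds with $d(z)=B\,W_2^2(P_z,Q_z)/\varsigma^2$, where $W_2$ is Wasserstein distance. This covers mutually singular $P_z$ and $Q_z$.
\end{remark}

\begin{corollary}\label{cor:fwer}
Fix $K$ and $\alpha$, and let $n\to\infty$ with $p=p_n\ge2$. Suppose that every null variable satisfies \eqref{eq:N} with a common $\kappa$, and that
\[
\frac{k}{\kappa\log p}\to\infty,\qquad \sqrt{\log p}\,\max_{j\ \mathrm{null}}\delta_j\convp0 .
\]
Then Bonferroni's procedure has family-wise error rate at most $\alpha+o(1)$, and the Benjamini--Yekutieli procedure \cite{BY} has false discovery rate at most $\alpha+o(1)$. Any $B\ge1$ is allowed.
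\end{corollary}

\section{Equivalence with the oracle test, and power}\label{sec:power}

\subsection{Asymptotic equivalence}

Fix a stage and take $\F=\F_{t-1}$ in Section~\ref{sec:background}. Here we also allow $k=0$, meaning no guard, and with it $B=\infty$, meaning $\bar f_i=\mc_i=Q\mh(Z_i)$. With both choices the tPCM statistic is $T_{jt}/(1-T_{jt}^2/n)^{1/2}$.

Let $u_i=m_j(Z_i)-\mc_i$ and $w_i=P\mh(Z_i)-\bar f_i$. Consider the conditions
\begin{gather}
\frac1{n\sigma^2}\sum_i\big(\E_i\eps_i^2\,\E_iw_i^2+\E_iu_i^2\,\E_i\xi_i^2+\E_iu_i^2\,\E_iw_i^2\big)\convp0,\quad
\frac{\sum_i\E_iu_i\,\E_iw_i}{\sqrt n\,\sigma}\convp0,\label{eq:func}\\
k\max_iM_i=o_p(\sqrt n\,\sigma).\label{eq:guard}
\end{gather}

\begin{theorem}\label{thm:oracle}
\begin{enumerate}
\item[(a)] Along any sequence of laws, null or not, conditions \eqref{eq:func}, \eqref{eq:guard} and (A6) imply $T_{jt}=(1+o_p(1))T^{\rm or}+o_p(1)$.
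\item[(b)] Under $H_{0j}$, conditions (A1)--(A5) imply \eqref{eq:func} for $B=\infty$. They also imply it for any finite $B\to\infty$, provided the variance of $\mh(\cdot,z)$ under $Q_z$ is at most a fixed multiple of its variance under $P_z$.
\item[(c)] Condition \eqref{eq:guard} holds if, for some $q>2$, we have $k(nB)^{1/q}=o(\sqrt n)$ and
\[
\E\big[\,|(Y_i-\mc_i)(f_{ib}-P\mh(Z_i))|^q\mid\F\big]=O_p(\sigma^q)\qquad\text{for }b=0,1 .
\]
\end{enumerate}
\end{theorem}

Taking $B=\infty$ and $k=0$ recovers the theorem of CZK. In that case \eqref{eq:func} involves the fitted law only through the functional $Q\mh$, which gives the weakening they conjectured. The proof is the usual expansion of a product of residuals \cite{SP,PCM,CZK}. For guarded tPCM, these conditions are needed only for power.

\subsection{The gain from refitting}

Let $\rho_t=\E[\eps\xi\mid\F_{t-1}]/\sigma$ be the standardized signal captured by the fit at stage $t$.

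\begin{corollary}\label{cor:power}
Fix $K$. Suppose that the conditions of Theorem~\ref{thm:oracle}(a) hold at every stage, and that $\sqrt n\rho_t\convp\mu_t$ for constants $\mu_t$. Then
\[
T_j\overset d\to N\Big(K^{-1/2}\sum_{s=1}^K\mu_s,\ 1\Big).
\]
The oracle statistic that trains on $t$ blocks and tests on the other $K+1-t$ has limit $N(\sqrt{K+1-t}\,\mu_t,1)$. If $\mu_t\ge0$ is nondecreasing and $\mu_t/t$ is nonincreasing, then
\[
K^{-1/2}\sum_{s=1}^K\mu_s\ge\max_{1\le t\le K}\sqrt{K+1-t}\,\mu_t,
\]
with strict inequality unless all the $\mu_t$ are equal.
\end{corollary}

The last hypothesis holds for every increasing concave learning curve starting at zero. If $\mu_t\propto\sqrt t$, the ratio of the squares of the two sides tends to $16/9$ as $K$ grows.

\section{Sharpness}\label{sec:sharp}

Theorem~\ref{thm:main} cannot be obtained by a better analysis of tPCM itself.

\begin{proposition}\label{prop:fail}
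In each case below there are null laws and fits for which tPCM rejects with probability tending to one:
\begin{enumerate}
\item[(i)] (A1)--(A6) hold, and one average of a fixed number of resamples replaces $Q\mh$ in both factors;
\item[(ii)] (A1)--(A5) hold, and $Q\mh$ is exact;
\item[(iii)] (A1)--(A6) hold with $H^2$ in place of $\chi^2$, and $Q\mh$ is exact.
\end{enumerate}
For the same laws and fits, guarded tPCM with $K=1$, fixed $B$ and $k\to\infty$ has asymptotic size at most $\alpha$.
\end{proposition}

The leading term of \eqref{eq:main} cannot be reduced without losing oracle power. In particular, the coefficient of $\delta$ is exact. We take $K=1$ and regard the fits as given.

\begin{proposition}\label{prop:lower}
Fix $\delta>0$ and $\alpha$. There are fits $(\mh,\lawhat)$ and alternatives $\law_n^*$, under which both fits are exact, with the following properties. Let $\mathcal N_n$ be the set of laws satisfying $H_{0j}$, \eqref{eq:N} with $\kappa=3$, and $\delta_j\le\delta$.
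\begin{enumerate}
\item[(a)] For large $n$, every test $\phi$ based on the $n$ test observations and the fits satisfies $\sup_{\law\in\mathcal N_n}\E_\law\phi\ge\E_{\law_n^*}\phi$.
\item[(b)] The power of the oracle test at $\law_n^*$ tends to $\Phi(\Phi^{-1}(\alpha)+\delta)$. The same holds for guarded tPCM if $B\to\infty$ and $k=o(\sqrt n)$.
\end{enumerate}
\end{proposition}

If also $k\to\infty$, the worst-case size of guarded tPCM over $\mathcal N_n$ therefore converges to exactly $\Phi(\Phi^{-1}(\alpha)+\delta)$.

\section{Discussion}\label{sec:discussion}

For guarded tPCM, validity depends on the learners only through a product of errors, including at the levels used in multiple testing.

Some limitations remain. We have not computed $C$ or studied the method numerically. The guard may be conservative in moderate samples, and one stage with a degenerate fit can sharply lower $T_j$. The hypotheses of Theorem~\ref{thm:main} are not formally implied by (A1)--(A6): they include a kurtosis bound, and the product error is not weighted by $\xi$. Theorem~\ref{thm:oracle} is the result that contains the theorem of CZK as a special case. Finally, a fraction $1/(K+1)$ of the data is never used for testing. We have thus reduced the cost of sample splitting, but have not answered the question of CZK on whether it can be avoided altogether.

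\appendix

\section{Additional related work}\label{sec:related}

\paragraph{Robust calibration.} The Maxway CRT \cite{Maxway} has an additive error bound involving a product of total variation distances. Asymptotic double robustness is known for the distilled CRT \cite{Niu}, for a test built from two generators \cite{Shi}, and for permutation-calibrated covariance measures \cite{AN}.

\paragraph{Monte Carlo error and degeneracy.} The bias caused by finitely many conditional resamples is known in variable importance estimation, as are corrections for it \cite{ZJ,RNT}. The authors of \cite{RNT} also show that a $t$-test for conditional permutation importance can fail despite consistent fits. Proposition~\ref{prop:fail}(i,ii) gives the corresponding facts for tPCM.

\paragraph{Sources of the techniques.} Correcting a normal quantile to obtain finite-sample validity is studied in \cite{RW,AM} for variables with known bounds. Our analysis of the guard rests on the moderate deviation theorem of \cite{JSW}. Combining sequentially fitted and normalized scores follows Luedtke and van der Laan \cite{LvdL}. The random-sign construction in Proposition~\ref{prop:lower} is adapted from \cite{Robins,BKW}.

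\section{Proofs}\label{sec:proofs}

\subsection{Proof of results in Section \ref{sec:method}}

\subsubsection{Auxiliary lemmas}

The first lemma explains why Hellinger distance suffices when $B$ is finite.

\begin{lemma}\label{lem:swap}
Let $X^0\sim P$ and $X^1,\dots,X^B\sim Q$ be independent. Let $F(x_0,\dots,x_B)$ be bounded and measurable, and let $F_b$ be $F$ with $x_0$ and $x_b$ interchanged. If $\sum_{b=0}^BF_b=0$, then
\[
(\E F)^2\le\min\Big\{\frac{\chi^2}{1+\chi^2},\,4BH^2\Big\}\,\E F^2 .
\]
\end{lemma}

\begin{proof}
Under $Q^{\otimes(B+1)}$ all the $F_b$ have the same mean, which must be zero. If $\chi^2<\infty$, put $L=(dQ/dP)(X^0)$. Then
\[
\E F=\E\Big[F\Big(1-\frac L{1+\chi^2}\Big)\Big],\qquad \E\Big(1-\frac L{1+\chi^2}\Big)^2=\frac{\chi^2}{1+\chi^2}.
\]
Cauchy--Schwarz gives the first bound. It is trivial if $\chi^2=\infty$.

For the second, let $\mathsf p,\mathsf q$ be densities with respect to a common measure. Put $\pi_b=\mathsf p(x_b)\prod_{c\ne b}\mathsf q(x_c)$ and $\pi_*=\min_b\pi_b$. Then $\E F=\int F_b\pi_b$ and $\E F^2=\int F_b^2\pi_b$ for each $b$. Since $0\le\pi_b-\pi_*\le2\sqrt{\pi_b}(\sqrt{\pi_b}-\sqrt{\pi_*})$, we have pointwise
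\[
\Big|\sum_bF_b\pi_b\Big|=\Big|\sum_bF_b(\pi_b-\pi_*)\Big|
\le2\Big(\sum_bF_b^2\pi_b\Big)^{1/2}\Big(\sum_{b<c}(\sqrt{\pi_b}-\sqrt{\pi_c})^2\Big)^{1/2}.
\]
For $b\ne c$, we have $\int(\sqrt{\pi_b}-\sqrt{\pi_c})^2=2-2(1-H^2/2)^2\le2H^2$. Integrating and applying Cauchy--Schwarz gives
\[
(B+1)|\E F|\le2\{(B+1)\E F^2\}^{1/2}\{B(B+1)H^2\}^{1/2}.\qedhere
\]
\end{proof}

We use the following consequence of Jing, Shao and Wang \cite[Theorem 2.1]{JSW}. Let $\zeta_1,\dots,\zeta_N$ be independent and centered. Put $U=\sum\zeta_i$, $\widetilde V^2=\sum\zeta_i^2$ and $D^2=\sum\E\zeta_i^2\in(0,\infty)$, and let
\begin{equation}\label{eq:Lambda}
\Lambda\ge\max\Big\{D^{-3}\sum_i\E|\zeta_i|^3,\ D^{-1}\max_i(\E\zeta_i^2)^{1/2}\Big\}.
\end{equation}
There is an absolute $C_1\ge1$ such that, whenever $x\ge0$ and $(1+x)\Lambda\le1/C_1$,
\begin{equation}\label{eq:JSW}
\Big|\log\frac{\P(\pm U\ge x\widetilde V)}{\Pb(x)}\Big|\le C_1(1+x)^3\Lambda .
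\end{equation}
(Their truncated moment $\Delta_{n,x}$ is at most $(1+x)^3\Lambda$.)

\begin{lemma}\label{lem:shift}
Let $C_0=48C_1$. For every real $y$ with $(1+|y|)\Lambda\le1/C_0$,
\[
\P\big(U>\{y+C_0(1+|y|)^2\Lambda\}\widetilde V\big)\le\Pb(y).
\]
\end{lemma}

\begin{proof}
Put $\omega=1+|y|$ and $\eta_0=24C_1\omega^2\Lambda\le\omega/2$, so that the shift is $2\eta_0$. The normal hazard rate at $x\ge0$ is at least $\max(x,1/2)\ge(1+x)/3$. Hence
\[
\Pb(b)\le\Pb(a)\,e^{-(b-a)(1+b)/6}\qquad(0\le a\le b).
\]
If $y\ge0$, take $x=y+\eta_0$. Then $1+x\le2\omega$, so $C_1(1+x)^3\Lambda\le\eta_0(1+x)/6$. By \eqref{eq:JSW}, $\P(U\ge x\widetilde V)\le\Pb(y)$.

If $y\le-\eta_0$, take $x=|y|-\eta_0$. Then
\[
\P(U\le-x\widetilde V)\ge\Pb(|y|)\exp(\eta_0\omega/6-C_1\omega^3\Lambda)\ge\Phi(y).
\]

If $-\eta_0<y<0$, then $y+2\eta_0>24C_1\Lambda$. The first case, applied at zero, bounds the probability by $1/2\le\Pb(y)$.
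\end{proof}

The next lemma shows that the guard replaces the Lyapunov condition. The variable $S$ is a scale used only in the proof, and need not be observable.

\begin{lemma}\label{lem:guard}
Let $(R_i,M_i,S_i)$, $i\le n$, be independent copies of $(R,M,S)$, where $|R|\le M$ and $S\ge0$. Let $\kappa\ge1$, let $k$ be a positive integer, and let $0\le\delta\le\sqrt k/2$. Suppose that for every $\tau\ge0$, with $W=R\one\{S\le\tau\}$,
\begin{enumerate}
\item[(i)] $\P(M\ge\tau/2)\ge\P(S\ge\tau)/(2\kappa)$;
\item[(ii)] $\E W^4\le\kappa\tau^2\,\E W^2<\infty$;
\item[(iii)] $n(\E W)^2\le\delta^2\,\E W^2$.
\end{enumerate}
Put $M_*=\max_iM_i$ and $V_R^2=\sum_iR_i^2$. Then, for an absolute constant $C$ and all real $y$,
\[
\P\Big(\sum_iR_i-kM_*>(\delta+y)V_R\Big)\le\Pb(y)+Ce^{-k/(C\kappa)} .
\]
\end{lemma}

\begin{proof}
Call the event $\mathcal E$. Set $c=1/(512C_0)$ and $y_0=c\sqrt{k/\kappa}$.

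\emph{Step 1: reductions.} If $y_0<1$, the bound is trivial for large $C$. Assume $y_0\ge1$. By monotonicity in $y$ and $\Pb(y_0)\le e^{-y_0^2/2}$, it suffices to treat $|y|\le y_0$. If $n\le k/2$, then
\[
\sum_iR_i-kM_*\le-kM_*/2\le-y_0\sqrt n\,M_*\le(\delta+y)V_R,
\]
so $\mathcal E$ is empty. Assume $n>k/2$.

\emph{Step 2: truncation.} Let $\ell=k/12$. Choose $\tau\ge0$ with $\P(S>\tau)\le\ell/n\le\P(S\ge\tau)$, and define $W_i$ with this $\tau$. Choose $\tau'\ge0$ with $\P(|W|>\tau')\le\ell/n\le\P(|W|\ge\tau')$. Write $\mu=\E W$, $s^2=\E W^2$ and $V^2=\sum_iW_i^2$. By (ii) and (iii),
\begin{equation}\label{eq:mom}
s^2\le\kappa\tau^2,\qquad \E|W|^3\le\sqrt\kappa\,\tau s^2,\qquad \mu^2\le s^2/2 .
\end{equation}
Let $\mathcal A$ be the event on which the following six inequalities hold:
\begin{gather*}
M_*\ge\tau/2,\qquad M_*\ge\tau',\qquad \#\{i:S_i>\tau\}\le3\ell,\qquad \#\{i:|W_i|>\tau'\}\le3\ell,\\
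\sum_iW_i^2\one\{|W_i|\le\tau'\}\le2ns^2+\ell\tau'^2,\qquad \delta\sqrt n\,s\le\delta V+k\tau/8 .
\end{gather*}
The first fails with probability at most $e^{-\ell/(2\kappa)}$ by (i). The second fails with probability at most $e^{-\ell}$.

For independent $J_i\in[0,b]$, the bound $\E e^{J_i/b}\le e^{2\E J_i/b}$ gives $\P(\sum J_i>2\sum\E J_i+\ell b)\le e^{-\ell}$. So the next three inequalities each fail with probability at most $e^{-\ell}$.

The last inequality is trivial if $\delta s=0$. Otherwise its failure implies $V^2<ns^2-a$ with $a=\sqrt n\,sk\tau/(8\delta)$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives this probability at most
\[
\exp\Big(-\frac{a^2}{2n\E W^4}\Big)\le\exp\Big(-\frac{k^2}{128\kappa\delta^2}\Big)\le e^{-k/(32\kappa)} .
\]
Thus $\P(\mathcal A^c)\le6e^{-k/(32\kappa)}$.

On $\mathcal A$ we have
\begin{equation}\label{eq:V}
V^2\le2ns^2+kM_*^2,\qquad 0\le V_R-V\le\sqrt k\,M_* .
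\end{equation}
We also have $\sum W_i\ge\sum R_i-kM_*/4$ and $n\mu\le\delta\sqrt n\,s\le\delta V+kM_*/4$. Since $y_0\sqrt k\le ck$, it follows that on $\mathcal E\cap\mathcal A$,
\begin{equation}\label{eq:star}
\sum_i(W_i-\mu)>yV+(\tfrac12-c)kM_* .
\end{equation}
If $\tau=0$, then $W=0$ almost surely and \eqref{eq:star} is impossible. Assume $\tau>0$.

\emph{Step 3: padding.} Append $k$ independent variables, each uniform on $\{\pm\tau/16\}$, to the $n$ variables $W_i-\mu$. Call the resulting collection $(\zeta_i)$, and define $U,\widetilde V,D$ as above. By \eqref{eq:mom},
\[
D^2\ge\frac{ns^2}2+\frac{k\tau^2}{256},\qquad
\sum_i\E|\zeta_i|^3\le8\sqrt\kappa\,\tau ns^2+k\Big(\frac\tau{16}\Big)^3\le16\sqrt\kappa\,\tau D^2,
\]
and $\max_i\E\zeta_i^2\le\kappa\tau^2$. Therefore \eqref{eq:Lambda} holds with
\[
\Lambda=16\sqrt\kappa\,\tau/D\le256\sqrt{\kappa/k}.
\]
Moreover, $(1+|y|)\Lambda\le2y_0\Lambda\le512c=1/C_0$, so Lemma~\ref{lem:shift} applies. Its shift $\eta=C_0(1+|y|)^2\Lambda$ satisfies $\eta\le1+|y|$, whence $|y+\eta|\le3y_0$.

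\emph{Step 4: the guard covers the shift.} Work on $\mathcal E\cap\mathcal A$. The appended variables sum to at least $-k\tau/16\ge-kM_*/8$. So \eqref{eq:star} gives
\[
U>yV+(\tfrac38-c)kM_* .
\]
By the triangle inequality, (iii) and \eqref{eq:mom},
\[
|\widetilde V-V|\le\sqrt n|\mu|+\sqrt k\,\tau/16\le\delta s+\sqrt k\,\tau/16\le2\sqrt{k\kappa}\,M_* .
\]
Hence $|y+\eta|\,|\widetilde V-V|\le6ckM_*$.

By \eqref{eq:V}, $V\le2D+\sqrt kM_*$, so $\Lambda V\le32\sqrt\kappa\,\tau+256\sqrt\kappa\,M_*\le320\sqrt\kappa\,M_*$. Therefore
\[
\eta V\le4C_0y_0^2\cdot320\sqrt\kappa\,M_*\le1280\,C_0c^2kM_*\le3ckM_* .
\]
Combining these bounds gives $(y+\eta)\widetilde V\le yV+9ckM_*<U$. Lemma~\ref{lem:shift} now yields $\P(\mathcal E\cap\mathcal A)\le\Pb(y)$.
\end{proof}

\subsubsection{Proof of main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a stage, condition on $\F_{t-1}$, and drop the index $i$. Write
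\[
u=m_j(Z)-\mc,\qquad e=\eps+u,\qquad a=f_0-\bar f,\qquad A=\max_{0\le b\le B}f_b-\min_{0\le b\le B}f_b .
\]
Then $R=ea$, $M=|e|A$ and $|a|\le A$. Put $\lambda^2=u^2+v(Z)$ and $S=\lambda A$. We verify the conditions of Lemma~\ref{lem:guard} with $4\kappa$ in place of $\kappa$, and with $\delta=\delta_{jt}$.

\emph{Conditions (i) and (ii).} Let $\mathcal G$ be generated by $X$ and the resamples. By \eqref{eq:N} and Minkowski's inequality,
\[
\E[e\mid\mathcal G]=u,\qquad \E[e^2\mid\mathcal G]\ge\lambda^2,\qquad \E[e^4\mid\mathcal G]\le(|u|+\kappa^{1/4}\sqrt v)^4\le4\kappa\lambda^4 .
\]
The Paley--Zygmund inequality gives $\P(|e|\ge\lambda/2\mid\mathcal G)\ge(9/16)/(4\kappa)$. Since $S$ is $\mathcal G$-measurable, (i) follows. Condition (ii), including finiteness, follows from
\[
\E[W^4\mid\mathcal G]\le4\kappa\lambda^4a^4\one\{S\le\tau\}\le4\kappa\tau^2\min\{\tau^2,\E[W^2\mid\mathcal G]\}.
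\]

\emph{Condition (iii).} We have $\E[W\mid\mathcal G]=uF$, where $F=a\one\{\lambda A\le\tau\}$. Given $Z$, the variable $u$ is independent of $X_j$ and of the first batch of resamples. Given $(Z,u)$, the function $F$ is bounded. It satisfies the hypothesis of Lemma~\ref{lem:swap}, because $A$ is symmetric in $f_0,\dots,f_B$ and
\[
a=\frac{B+1}B\Big(f_0-\frac1{B+1}\sum_{b=0}^Bf_b\Big).
\]
Define $\varphi_z(x)=\E[a^2\one\{A\sqrt{x^2+v(z)}\le\tau\}\mid Z=z]$, which is nonincreasing in $x\ge0$. Lemma~\ref{lem:swap} and the lower bound on $\E[e^2\mid\mathcal G]$ give
\[
|\E[W\mid Z]|\le\sqrt{d(Z)}\;I(Z),\qquad \E[W^2\mid Z]\ge\E[(u^2+v(Z))\varphi_Z(|u|)\mid Z],
\]
where $I(Z)=\E[\,|u|\varphi_Z(|u|)^{1/2}\mid Z]$.

Jensen's inequality gives $I(Z)\le\E[W^2\mid Z]^{1/2}$. An increasing and a nonincreasing function of $|u|$ have nonpositive covariance. So, when $\E[|u|\mid Z]$ is finite, we also have
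\[
I(Z)\le\E[|u|\mid Z]\;\E[\varphi_Z(|u|)\mid Z]^{1/2}\le\frac{\E[|u|\mid Z]}{\sqrt{v(Z)}}\,\E[W^2\mid Z]^{1/2}.
\]
Thus $|\E[W\mid Z]|\le r(Z)\sqrt{d(Z)}\,\E[W^2\mid Z]^{1/2}$. Cauchy--Schwarz over $Z$ gives (iii).

\emph{Combining the stages.} Let $\Theta_t=T_{jt}-\delta_{jt}$ if $\delta_{jt}\le\sqrt k/2$, and $\Theta_t=-\infty$ otherwise. After enlarging $C$, Lemma~\ref{lem:guard} shows that almost surely
\[
\P(\Theta_t>y\mid\F_{t-1})\le\Pb(y)+Ce^{-k/(C\kappa)}\qquad\text{for all }y\in\mathbb R .
\]
Let $N_1,\dots,N_K$ be standard normal and independent of each other and of everything else. In the sum $\sum_t\Theta_t$, replace $\Theta_K$ by $N_K$, then $\Theta_{K-1}$ by $N_{K-1}$, and so on. Conditioning on $\F_{t-1}$ and $N_{t+1},\dots,N_K$ shows that replacing $\Theta_t$ lowers any upper tail probability by at most $Ce^{-k/(C\kappa)}$. Hence
\[
\P\Big(K^{-1/2}\sum_t\Theta_t>y\Big)\le\Pb(y)+CKe^{-k/(C\kappa)} .
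\]
By continuity of $\Pb$, the same bound holds for the event with $\ge$. On $\{\delta_j\le\delta\}$ we have $\delta_{jt}\le\sqrt K\delta\le\sqrt k/2$ for every $t$, and so $K^{-1/2}\sum_t\Theta_t\ge T_j-\delta$. Take $y=\Phi^{-1}(1-\alpha)-\delta$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:variants}]
The preceding proof uses no property of the function that produces $f_0,\dots,f_B$. If noise is added, include it in $\mathcal G$ and apply Lemma~\ref{lem:swap} to the two convolved laws. The squared Hellinger distance between $N(x,\varsigma^2)$ and $N(x',\varsigma^2)$ is
\[
2-2e^{-(x-x')^2/(8\varsigma^2)}\le\frac{(x-x')^2}{4\varsigma^2}.
\]
By joint convexity, that between the convolved laws is at most $W_2^2(P_z,Q_z)/(4\varsigma^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:errors}]
For the batch mean, $\E[|u|\mid Z]\le Q|g|$.

(a) Cauchy--Schwarz gives $(Q|g|)^2\le(1+\chi^2)G$. Multiply by $d\le\chi^2/(1+\chi^2)$.

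(b) The triangle inequality in $L^2$ gives $\sqrt{Q|g|}\le\sqrt{P|g|}+\sqrt\Gamma h$. Hence $Q|g|\le2\sqrt G+2\Gamma h^2$. Now use $d\le4Bh^2$.

(c) The proof of Theorem~\ref{thm:main} uses only that $\mc$ is a function of $Z$ and the second batch. Given $Z=z$, let $\mathsf p_x$ and $\mathsf q_x$ be the probabilities of $\{|g|>x\}$ under $P_z$ and $Q_z$. Then $\mathsf q_x\le(\sqrt{\mathsf p_x}+h)^2\le4\max(\mathsf p_x,h^2)$. For the median, $|u|>x$ requires at least half the batch to have $|g|>x$. By Markov's inequality and a union bound,
\[
\P(|u|>x\mid Z=z)\le\min\{2\mathsf q_x,(4\mathsf q_x)^{B/2}\}\le8\mathsf p_x+(4h)^B .
\]
Integrating over $[0,\Gamma]$ gives $\E[|u|\mid Z]\le8\sqrt G+\Gamma(4h)^B$. Conclude as in (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fwer}]
Choose a deterministic $\delta=o(1/\sqrt{\log p})$ such that $\mathcal B=\{\max_{j\text{ null}}\delta_j\le\delta\}$ has probability tending to one. The normal hazard rate at $x$ is at most $1+\max(x,0)$. For $a\in[\alpha/p^2,\alpha]$, it follows that
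\[
\Phi(\Phi^{-1}(a)+\delta)\le a\exp\Big\{\delta\Big(1+\sqrt{2\log(p^2/\alpha)}\Big)\Big\}.
\]
The remainder in \eqref{eq:main} is $o(p^{-2})$. So $\P(p_j\le a,\mathcal B)\le(1+o(1))a$, uniformly over such $a$ and over null $j$. A union bound gives the first claim.

For the second, let $a_l=l\alpha/(p\sum_{i\le p}i^{-1})$, so that $a_l\in[\alpha/p^2,\alpha]$ for $1\le l\le p$. The false discovery proportion is at most
\[
\sum_{j\text{ null}}\Big(\sum_{l<p}\frac{\one\{p_j\le a_l\}}{l(l+1)}+\frac{\one\{p_j\le a_p\}}p\Big).
\]
The expectation of this quantity on $\mathcal B$ is at most $(1+o(1))\alpha$.
\end{proof}

\subsection{Proof of results in Section \ref{sec:power}}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
(a) Write $R_i=\eps_i\xi_i+\Delta_i$, where $\Delta_i=\eps_iw_i+u_i\xi_i+u_iw_i$. Given $\F$ and $Z_1,\dots,Z_n$, the $\Delta_i$ are independent. For each $i$, so are the three quantities $(\eps_i,\xi_i)$, $u_i$ and $w_i$. Since $\E_i\eps_i=\E_i\xi_i=0$, we have $\E_i\Delta_i=\E_iu_i\,\E_iw_i$. Also, $\E_i\Delta_i^2$ is at most three times the $i$th summand in the first part of \eqref{eq:func}. The conditional Chebyshev and Markov inequalities give
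\[
\sum_i\Delta_i=o_p(\sqrt n\,\sigma),\qquad \sum_i\Delta_i^2=o_p(n\sigma^2).
\]
By H\"older's inequality we may take $\gamma\le1$ in (A6). The von Bahr--Esseen inequality with exponent $1+\gamma/2$, applied given $\F$, yields $\sum\eps_i^2\xi_i^2/(n\sigma^2)\convp1$. By the triangle inequality, $\sum R_i^2/(n\sigma^2)\convp1$. Substitute these limits and \eqref{eq:guard} into \eqref{eq:T}.

(b) Put $\bar u_i=\E_iu_i=-Qg(Z_i)$ and $\bar w_i=\E_iw_i=(P\mh-Q\mh)(Z_i)$. Cauchy--Schwarz gives
\[
\bar u_i^2\le(1+\chi^2(Z_i))G(Z_i),\qquad \bar w_i^2\le\chi^2(Z_i)\,\E_i\xi_i^2 .
\]
Let $B=\infty$. Conditions (A1) and (A3) control the first term of \eqref{eq:func}, and (A2) and (A4) control the second. Conditions (A2) and (A5) give $(\sum|\bar u_i\bar w_i|)^2\le\sum\bar u_i^2\sum\bar w_i^2=o_p(n\sigma^2)$. This controls the third term and the second part of \eqref{eq:func}.

A finite $B$ leaves $\bar u_i$ and $\bar w_i$ unchanged. It adds a common variance $\nu_i=O(B^{-1})\,\E_i\xi_i^2$ to $\E_iu_i^2$ and $\E_iw_i^2$. Since $\E_i\xi_i^2\le G(Z_i)$, on the event in (A2) the $i$th summand increases by
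\[
\nu_i(\E_i\eps_i^2+\E_i\xi_i^2+\bar u_i^2+\bar w_i^2+\nu_i)=O(B^{-1})\,\E_i\xi_i^2\,\{\E_i\eps_i^2+G(Z_i)\}.
\]
Under $H_{0j}$, $\E_i\xi_i^2\,\E_i\eps_i^2$ has mean $\sigma^2$ given $\F$. With (A4), the normalized total increase is $O_p(1/B)$.

(c) We have $M_i\le2\max_{0\le b\le B}|(Y_i-\mc_i)(f_{ib}-P\mh(Z_i))|$. A union bound and Markov's inequality give $\max_iM_i=O_p((nB)^{1/q}\sigma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Given $\F_{t-1}$, the variables $\eps_i\xi_i/\sigma$ are independent with mean $\rho_t$ and variance $1-\rho_t^2$. By (A6) and Lyapunov's theorem, the conditional law of the stage-$t$ oracle statistic converges in probability to $N(\mu_t,1)$. Successive conditioning in the joint characteristic function shows that the $K$ limits are independent. Theorem~\ref{thm:oracle}(a) then gives the limit of $T_j$. The same central limit theorem with $(K+1-t)n$ observations gives the single-split limit.

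The monotonicity hypotheses imply $\mu_s\ge\mu_t\min(1,s/t)$. Hence
\[
\sum_{s=1}^K\mu_s\ge\mu_t\Big(\frac{t-1}2+K+1-t\Big)=\mu_t\,\frac{K+(K+1-t)}2\ge\mu_t\sqrt{K(K+1-t)} .
\]
If the $\mu_s$ are not all equal, then they are all positive. In that case the first inequality is strict for $t=1$, and the last is strict for $t\ge2$.
\end{proof}

\subsection{Proof of results in Section \ref{sec:sharp}}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Take one predictor $X$ and an independent $Y\sim N(0,1)$. Let $\beta=n^{-1/4}$ and $\pi=n^{-2}$. In each example, (A1) holds and the expression in (A4) equals $G\le4\beta^2$.

(i) Let $P=Q=N(0,1)$ and $\mh(x)=\beta x$. Then $\chi^2=0$ and $\eps\xi/\sigma=YX$, so (A1)--(A6) hold. Let $\bar X$ be the mean of the $B$ resamples. The product of residuals is $\beta(Y-\beta\bar X)(X-\bar X)$. After division by $\beta$, it has mean $\beta/B$, variance tending to $1+1/B$, and bounded fourth moment. Since $\sqrt n\beta\to\infty$, the $t$-statistic tends to $+\infty$ in probability.

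(ii) Let $P=Q=\mathrm{Bernoulli}(\pi)$ and $\mh(x)=\beta(1+x)$, so again $\chi^2=0$. With probability at least $1-1/n$, every test observation has $X_i=0$. The products are then $\beta\pi\{\beta(1+\pi)-Y_i\}$, and their $t$-statistic tends to $+\infty$.

(iii) Let $P$ be uniform on $\{\pm1\}$. Let $Q$ be the mixture of $P$, with weight $1-\pi$, and a point mass at $2$. Set $\mh(\pm1)=\beta(1\pm\pi)$ and $\mh(2)=2\beta$. Then $H^2\le2\pi$ and $\eps\xi/\sigma=YX$, so the modified conditions hold. Since $Q\mh=\beta(1+\pi)$, the product is
\[
\beta\pi(1-X)\{\beta(1+\pi)-Y\}.
\]
After division by $\beta\pi$, it has mean $\beta(1+\pi)$, variance tending to $2$, and bounded fourth moment. The $t$-statistic again tends to $+\infty$.

In all three cases Theorem~\ref{thm:main} applies with $\kappa=3$. We have $\delta_j=0$ in (i) and (ii), and $\delta_j^2\le8B/n$ in (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
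Take $p=2$, $j=1$ and $Z=X_2$. Put $a=n^{-1/4}$, $\theta=\delta\sqrt{(1-a^2)/n}$ and $h=\theta/a$, with $n$ large enough that $a,h\le1/2$. Under $\lawhat$, let $X_1$ and $Z$ be independent and uniform on $\{\pm1\}$ and $[0,1]$. Let $\mh(x)=\theta x_1$. Under $\law_n^*$, let $X\sim\lawhat$, $Y\in\{\pm1\}$ and $\E[Y\mid X]=\mh(X)$.

(a) Divide $[0,1]$ into $J$ equal cells, and let $\omega:[0,1]\to\{\pm1\}$ be constant on each cell. Under $\law_\omega$, let $Z$ be uniform. Given $Z$, let $X_1$ and $Y$ be independent signs with means $h\omega(Z)$ and $a\omega(Z)$.

Then $v=1-a^2$, and the kurtosis is $(1+3a^2)/(1-a^2)\le3$. Also $\chi^2=h^2/(1-h^2)$, so $d\le h^2$. Since $\mc$ has mean zero and $|\mc|\le\theta\le a$, we have $\E[\,|\mc-a\omega(Z)|\mid Z]=a$. Therefore $\delta_j^2\le na^2h^2/(1-a^2)=\delta^2$, and $\law_\omega\in\mathcal N_n$.

Now choose the $J$ signs independently and uniformly. With probability at least $1-n^2/J$, the $Z_i$ fall in distinct cells. Given such $Z_i$, the pairs $(X_{i1},Y_i)$ are independent, each with mass function
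\[
\frac12\sum_{\omega=\pm1}\frac{(1+h\omega x)(1+a\omega y)}4=\frac{1+\theta xy}4 .
\]
This is also their conditional law under $\law_n^*$. So the average of $\E_{\law_\omega}\phi$ over $\omega$ is at least $\E_{\law_n^*}\phi-n^2/J$. Let $J\to\infty$.

(b) Under $\law_n^*$ we have $\eps=Y$, $\xi=\theta X_1$ and $\sigma=\theta$. Thus $T^{\rm or}=n^{-1/2}\sum_iY_iX_{i1}$, which converges to $N(\delta,1)$. Moreover $\E_iu_i=\E_iw_i=0$, $\E_iu_i^2=\E_iw_i^2=\theta^2/B$ and $M_i\le4\theta$. Hence Theorem~\ref{thm:oracle}(a) applies.
\end{proof}

\end{document}
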